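# Towards the Unavoidable Conflict of Coalition Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the attribution of a coalition of input variables must deviate from the sum of its members' attributions. Zheng, Deng and Zhang expressed one version of this conflict through AND-OR interactions and gave a sufficient condition for it to vanish. We give necessary and sufficient conditions, together with matching upper and lower bounds. The conflict is generated by interactions that span three blocks of a partition. For each model we identify a number $\delta$ such that every method agreeing with the Shapley value on at most two variables has conflict at least $\delta$. A nucleolus-type method has conflict at most $2\delta$, and no efficient, anonymous method improves the factor 2. On $n$ variables, the corresponding factor is asymptotic to $\sqrt{\pi n/2}$ for the Shapley value and to $\sqrt{2n/\pi}$ for the best additive method. We also determine both factors, up to absolute constants, for every order and number of interactions.

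## 1. Introduction

An attribution depends on what is declared to be an input variable. The score of a word, computed with words as variables, need not equal the total score of its tokens, computed with tokens as variables. Zheng, Deng and Zhang (2023), henceforth ZDZ, call this the *conflict of attributions*.

Their main result, Theorem 3.4, splits the total Shapley value of a coalition $S$ into a coalition attribution $\varphi(S)$ and a remainder caused by interactions that cover only part of $S$. It leaves three matters open. The split depends on the chosen AND-OR representation, and $\varphi(S)$ differs from the attribution recomputed after grouping, which is the quantity in their definition of the conflict. The resulting criterion for zero remainder is only sufficient. Finally, the theorem does not separate the conflict forced by the model from the conflict added by the method.

**First, we determine exactly when the conflict occurs.** For every partition, we express it through three-block interactions, which do not depend on the representation. A model has no conflict if and only if all of them vanish. We also characterize when a single coalition has a total attribution that is independent of the grouping.

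**Second, we determine the unavoidable conflict of every model within a factor of 2.** This is our main theorem. The least conflict lies between $\delta$ and $2\delta$, where $\delta$ is within absolute constants of the strongest three-block interaction. One method attains the upper bound for all models and partitions at once.

**Third, we determine how much conflict the Shapley value adds.** Table 1 lists three cases of the answer.

*Table 1. Worst-case ratio of the conflict to $\delta$.*

| Models on $n$ variables | Shapley value | Best additive method | Method $\psi$ (Section 3.3) |
|---|---|---|---|
| All models | $\sim\sqrt{\pi n/2}$ | $\sim\sqrt{2n/\pi}$ | $\le2$ |
| Interactions of order at most $k$, for $k\ge3$ | $\Theta(\min\{k,\sqrt n\})$ | $\Theta(\min\{k,\sqrt n\})$ | $\le2$ |
| At most $n^c$ interactions, for fixed $c>0$ | $\Theta(\log^2n)$ | $\Theta(\log n)$ | $\le2$ |

**Contributions.** (1) We characterize the conflict exactly. (2) We bound the unavoidable conflict of each model from both sides, with no dependence on $n$. (3) We prove tight rates for the Shapley value and for the best additive method.

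## 2. Related works

**Attributions of groups.** The closest work is ZDZ, which builds on the AND-OR interactions of Li and Zhang (2023). Jullum et al. (2021) showed that grouped and summed Shapley values agree for models that are additively separable over independent groups. Flores et al. (2014) and Kępczyński and Skibski (2025) studied group values axiomatically. Lehrer (1988) and van den Brink (2012) studied axioms on merging players, the latter proving an impossibility theorem. Segal (2003) related the gain from merging two players to third-order differences, an idea that Theorem 3.2 extends to arbitrary partitions. We also use the self-duality of the Shapley value, recently exploited by Fumagalli et al. (2026). To our knowledge, earlier work does not determine the least conflict of a given model or the excess of the Shapley value over it.

**Approximation of set functions.** Neither of our comparison methods is new. The method $\psi$ is the simplified modified nucleolus of Tarashnina (2011), a variant of the nucleolus of Schmeidler (1969). The least-squares method is due to Hammer and Holzman (1992) and Ruiz et al. (1996). Our contribution is the analysis of their conflict.

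The upper bound in Theorem 3.5(c) applies the theorem of Kalton and Roberts (1983). The lower bounds for additive methods adapt the averaging argument for projections, and $\sqrt{2n/\pi}$ is the asymptotic projection constant of $\ell_1^n$ (Grünbaum, 1960). We also use a Bernstein-type inequality (Sarantopoulos, 1991; Filmus et al., 2016), sparsification by sampling (Bruck and Smolensky, 1992), and the standard technique of random restrictions.

## 3. Algorithm

### 3.1 Preliminaries: AND-OR interactions

Let $N=\{1,\dots,n\}$. A *model* is a function $v:2^N\to\mathbb R$, where $v(S)$ is the output when only the variables in $S$ are unmasked. We identify sets with vectors $x\in\{0,1\}^n$ and write $\|v\|=\max_S|v(S)|$. For a vector $a$, put $a(S)=\sum_{i\in S}a_i$. Set functions of this form are called *modular*.

For $T\ne\emptyset$, let $\mathrm{and}_T(S)=\mathbf 1[T\subseteq S]$ and $\mathrm{or}_T(S)=\mathbf 1[T\cap S\ne\emptyset]$. Every model has representations

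$$v=v(\emptyset)+\sum_{T\ne\emptyset}\big[I_{\rm and}(T)\,\mathrm{and}_T+I_{\rm or}(T)\,\mathrm{or}_T\big].$$

Put $I=I_{\rm and}+I_{\rm or}$, and call $|T|$ the *order* of the interaction $T$. ZDZ show that the Shapley value is $\phi(i)=\sum_{T\ni i}I(T)/|T|$. Their main theorem reads

$$\sum_{i\in S}\phi(i)=\underbrace{\sum_{T\supseteq S}\frac{|S|}{|T|}I(T)}_{\varphi(S)}+\underbrace{\sum_{\emptyset\ne T\cap S\ne S}\frac{|T\cap S|}{|T|}I(T)}_{\phi_{\rm conflict}(S)}.\tag{1}$$

**Grouping variables.** For a partition $P$ of $N$, the model $v^P$ has the blocks of $P$ as its variables. Its value on a collection of blocks is the value of $v$ on their union. We write $\phi_P(S)$ for the Shapley value of the block $S$ in $v^P$.

An *attribution method* $\Phi$ assigns a vector to every model on a finite set of variables. It is *additive* if $\Phi(v+v')=\Phi(v)+\Phi(v')$. It is *standard* if it agrees with the Shapley value on models with one or two variables. The Shapley and Banzhaf values have both properties.

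The following measures the conflict in Definition 3.1 of ZDZ.

**Definition 3.1.** The conflict of $\Phi$ on $v$ is
$$\mathrm{Conf}_\Phi(v)=\max_P\max_{S\in P}\Big|\sum_{i\in S}\Phi_i(v)-\Phi_S(v^P)\Big|.$$

### 3.2 Revisiting the conflict from interactions

**Two blocks.** Under the partition $\{S,N\setminus S\}$, every standard method gives $S$ the attribution
$$h(S)=\tfrac12\big[v(S)-v(\emptyset)+v(N)-v(N\setminus S)\big].$$
We use this formula for all $S\subseteq N$.

**Three blocks.** For a disjoint union $N=A\sqcup B\sqcup C$, define
$$J(A,B,C)=v(N)-v(A\cup B)-v(A\cup C)-v(B\cup C)+v(A)+v(B)+v(C)-v(\emptyset).$$
It vanishes if a part is empty. Let $\tau(v)=\max|J(A,B,C)|$.

For $S\in P$, order the blocks of $P$ uniformly at random. Let $A$ and $C$ be the unions of the blocks before and after $S$, and put $\bar J_P(S)=\mathbb E\,J(A,S,C)$. For the partition into singletons we write $\bar J_N(i)$.

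**Theorem 3.2 (Mechanism of the conflict, proved in Appendix A).** *In every AND-OR representation,*
$$J(A,B,C)=\sum_{T\text{ meets each of }A,B,C}I(T).\tag{2}$$
*For every partition $P$ and every $S\in P$,*
$$\sum_{i\in S}\phi(i)=\phi_P(S)+\frac12\bar J_P(S)+\frac12\sum_{i\in S}\Big[J(S_{<i},\{i\},N\setminus S_{\le i})-\bar J_N(i)\Big],\tag{3}$$
*where $S_{<i}=\{j\in S:j<i\}$ and $S_{\le i}=S_{<i}\cup\{i\}$.*

Unlike the two components in (1), every term in (3) is determined by the model. The identity also has a converse.

**Corollary 3.3.** *The following are equivalent: $\mathrm{Conf}_\phi(v)=0$; $\tau(v)=0$; $h$ is modular.*

**A single coalition.** Let $\emptyset\ne S\ne N$ and $R=N\setminus S$. A partition *respects* $S$ if each block lies in $S$ or in $R$. For such a partition, let $\phi_P[S]$ be the total Shapley value of the blocks inside $S$. Put $\xi_i=2x_i-1$ and $\chi_T=\prod_{i\in T}\xi_i$, and write the Fourier expansion as $v=\sum_T\hat v(T)\chi_T$. Call a set odd or even according to its size.

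**Theorem 3.4 (proved in Appendix B).** *The following are equivalent.*

1. *$\phi_P[S]$ is the same for all partitions respecting $S$.*
2. *$\phi_P[S]$ is the same for all such partitions with at most five blocks.*
3. *For every nonempty even $V\subseteq R$, we have $\sum_{i\in S}\hat v(V\cup\{i\})=0$, and $\hat v(U\cup V)=0$ for every odd $U\subseteq S$ with $|U|\ge3$. The same holds with $S$ and $R$ exchanged.*

*The number five cannot be replaced by four.*

### 3.3 Attribution with the least conflict

Define
$$\delta(v)=\min_{a:\ a(N)=h(N)}\ \max_{S\subseteq N}|h(S)-a(S)|.\tag{4}$$
To select one minimizer, list the numbers $h(S)-a(S)$ in decreasing order. Let $\psi(v)$ be the vector with $a(N)=h(N)$ whose list is lexicographically least. Appendix C recalls why it exists, is unique and solves (4).

We use the following theorem of Kalton and Roberts (1983). *There is an absolute constant $K$ such that, if $f(\emptyset)=0$ and $|f(A)+f(B)-f(A\cup B)|\le\Delta$ for all disjoint $A,B\subseteq N$, then some vector $a$ satisfies $|f(S)-a(S)|\le K\Delta$ for all $S$.* They obtained $K\le44.5$, and Ho and Kania (2026) give $K\le18.70835$.

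**Theorem 3.5 (Unavoidable conflict, proved in Appendix C).** *Statements (a)–(c) hold for every model $v$.*

*(a) Every standard method satisfies $\mathrm{Conf}_\Phi(v)\ge\delta(v)$.*

*(b) The method $\psi$ is standard, and $\mathrm{Conf}_\psi(v)\le2\delta(v)$. Moreover, for every partition $P$,*
$$\sum_{S\in P}\Big|\sum_{i\in S}\psi_i(v)-\psi_S(v^P)\Big|\le4\delta(v),\qquad \max_{S\in P}\Big|\sum_{i\in S}\psi_i(v)-\phi_P(S)\Big|\le2\delta(v).$$

*(c) $\tau(v)/6\le\delta(v)\le K\tau(v)/2$.*

*(d) For $c<2$, no efficient and anonymous method satisfies $\mathrm{Conf}_\Phi\le c\,\delta$ on all models.*

**Thus the strongest three-block interaction determines the unavoidable conflict up to an absolute constant.** Every standard method has conflict at least $\tau/6$, and $\psi$ has conflict at most $K\tau$, however many interactions the model encodes. The lower bound has a certificate consisting of eight model outputs.

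### 3.4 Explaining the excess conflict of the Shapley value

The *amplification* of $\Phi$ on a class of models is the least $\rho$ such that $\mathrm{Conf}_\Phi\le\rho\,\delta$ on that class. It is infinite if there is no such $\rho$. We compare the Shapley value with the least-squares method
$$\phi^{\rm ls}_i(v)=\mathrm{Bz}_i(v)+\frac1n\Big[v(N)-v(\emptyset)-\sum_j\mathrm{Bz}_j(v)\Big],$$
where $\mathrm{Bz}$ is the Banzhaf value. This method is standard and additive.

**Theorem 3.6 (proved in Appendix D).** *On all models with $n$ variables, the Shapley value has amplification $(1+o(1))\sqrt{\pi n/2}$. The least amplification of a standard additive method is $(1+o(1))\sqrt{2n/\pi}$, and $\phi^{\rm ls}$ attains this rate.*

*Moreover, if all interactions of $v$ have order at most $k$, where $k\ge1$, then for every $S\in P$,*
$$\Big|\sum_{i\in S}\phi(i)-\phi_P(S)\Big|\le\left(2+\pi\min\Big\{\frac k2,\sqrt{\frac{|S|(n-|S|)}n}\Big\}\right)\delta(v).\tag{5}$$

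**Sparse interactions.** AND-OR explanations are designed for models with few interactions. Let $\mathcal M(n,k,q)$ consist of the models having a representation in which all interactions have order at most $k$, and at most $q$ sets of size two or more carry a nonzero effect. The effects may be arbitrarily large. Put
$$D=\min\{k,\sqrt n\},\qquad \lambda=\min\{D,\ln(1+q)\},$$
$$L=1+\ln(D/\lambda),\qquad \mu=\min\{D,\ln(1+q/L)\}.$$

**Theorem 3.7 (proved in Appendix E).** *Let $3\le k\le n$ and $q\ge1$. On $\mathcal M(n,k,q)$, the Shapley value has amplification $\Theta(L\mu)$. The least amplification of a standard additive method is $\Theta(\lambda)$, and $\phi^{\rm ls}$ attains this order. All implied constants are absolute.*

The Shapley value is therefore within a constant of the best additive method when only the order is restricted, but it can be far from it on sparse models. The reason is that it averages over all masking rates. Interactions of very different orders act at different masking rates, and their conflicts accumulate.

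### 3.5 Properties/axioms for the method $\psi$

**Proposition 3.8 (proved in Appendix C).** *The method $\psi$ satisfies the efficiency, anonymity, symmetry and dummy axioms. Each $\psi_i(v)$ lies between the least and the greatest marginal contribution of $i$. For real $c$ and modular $a$, we have $\psi(cv+a)=c\psi(v)+a$.*

The only Shapley axiom that $\psi$ gives up is additivity. By Theorem 3.6, every standard method with amplification bounded in $n$ must give it up.

## 4. Evaluation on toy functions

Table 2 compares the remainder in (1) with the conflict that arises on grouping. All entries are exact.

*Table 2. Here $n=3$, $S=\{1,2\}$ and $P=\{S,\{3\}\}$.*

| Representation | $\phi_{\rm conflict}(S)$ | $\phi(1)+\phi(2)-\phi_P(S)$ | $\tau$ | $\delta$ |
|---|---|---|---|---|
| $\mathrm{and}_{\{1,2,3\}}$ | $0$ | $1/6$ | $1$ | $1/6$ |
| $\mathrm{and}_{\{1,3\}}$ | $1/2$ | $0$ | $0$ | $0$ |
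| $x_1-\mathrm{and}_{\{1,2\}}$ | $1$ | $0$ | $0$ | $0$ |
| $\mathrm{or}_{\{1,2\}}-x_2$ | $-1$ | $0$ | $0$ | $0$ |

The first two rows show that partial coverage of $S$ is neither necessary nor sufficient for a conflict on grouping. The first row also attains equality in the lower bounds of Theorem 3.5(a) and (c). The last two rows represent the same model, $x_1(1-x_2)$, yet their remainders in (1) have opposite signs.

## 5. Conclusion

Three-block interactions decide whether attributions conflict, and they determine the unavoidable conflict up to an absolute constant. The method $\psi$ is within a factor of 2 of every standard method on every model. Additive methods lose an unbounded factor, which we have determined as a function of dimension, order and sparsity.

Like the exact extraction of AND-OR interactions, the definition of $\psi$ uses all $2^n$ masked outputs, and we do not claim a faster algorithm. We also do not claim that the upper constant in Theorem 3.5(c) is sharp.

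## Appendix A. Proof of Theorem 3.2 & Corollary 3.3

The map $v\mapsto h$ is linear and sends constants to zero. It sends both $\mathrm{and}_T$ and $\mathrm{or}_T$ to their average. Hence
$$h=\frac12\sum_TI(T)(\mathrm{and}_T+\mathrm{or}_T).\tag{6}$$
The definitions give $h(\emptyset)=0$, $h(S)+h(N\setminus S)=h(N)$, and
$$\tfrac12J(A,B,C)=h(A)+h(B)+h(C)-h(N)=h(A)+h(B)-h(A\cup B).\tag{7}$$
By (6), the coefficient of $I(T)$ in the middle expression is $0$, $0$ or $1/2$ when $T$ meets one, two or three parts, respectively. This proves (2).

With $A,C$ as in the definition of $\bar J_P(S)$, the random-order formula gives $\phi_P(S)=\mathbb E[v(A\cup S)-v(A)]$. Reversing the order gives $\phi_P(S)=\mathbb E[v(C\cup S)-v(C)]$. Averaging the two and using (7),
$$\phi_P(S)=\mathbb E[h(A\cup S)-h(A)]=h(S)-\tfrac12\bar J_P(S).\tag{8}$$
In particular, $\phi(i)=h(\{i\})-\frac12\bar J_N(i)$. Telescoping (7) gives
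$$\sum_{i\in S}h(\{i\})-h(S)=\frac12\sum_{i\in S}J(S_{<i},\{i\},N\setminus S_{\le i}).$$
These identities together prove (3).

If $\tau=0$, then $\mathrm{Conf}_\phi=0$ by (3). If $\mathrm{Conf}_\phi=0$, partitions with at most two blocks give $h(S)=\sum_{i\in S}\phi(i)$, so $h$ is modular. If $h$ is modular, then $\tau=0$ by (7). ∎

## Appendix B. Proof of Theorem 3.4

Throughout, $U\subseteq S$ and $V\subseteq R$, and empty blocks are discarded. Given $P$ respecting $S$, let $\alpha$ and $\beta$ count the blocks having odd intersection with $U$ and with $V$, respectively.

After grouping, $\chi_{U\cup V}$ is the parity function of these $\alpha+\beta$ blocks. By efficiency, symmetry and the dummy axiom, each of them receives $2/(\alpha+\beta)$ if $U\cup V$ is odd. All other attributions are zero. Subtracting the result for $P=\{S,R\}$ gives
$$\frac{\phi_P[S]-h(S)}2=\sum_{\substack{U\text{ even}\\V\text{ odd}}}\frac{\alpha\,\hat v(U\cup V)}{\alpha+\beta}-\sum_{\substack{U\text{ odd}\\V\text{ even}}}\frac{\beta\,\hat v(U\cup V)}{\alpha+\beta}.\tag{9}$$

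**3 implies 1.** In the second sum, $V=\emptyset$ has $\beta=0$. For any other $V$, only singletons $U$ contribute. They all have $\alpha=1$, and their coefficients sum to zero. The first sum vanishes in the same way.

**1 implies 2** trivially.

**2 implies 3.** For $B\subseteq R$ and odd $U$, put
$$c_B(U)=\sum_{V\text{ even},\ V\cap B\text{ odd}}\hat v(U\cup V).$$
The functions $B\mapsto\mathbf 1[V\cap B\text{ odd}]$, for $V\ne\emptyset$, are linearly independent, because the parity functions are.

Apply (9) to $\{S,B,R\setminus B\}$. The first sum is zero, so $\sum_{U\text{ odd}}c_B(U)=0$ for every $B$. By linear independence,
$$\sum_{U\text{ odd}}\hat v(U\cup V)=0\quad\text{for every nonempty even }V.\tag{10}$$
By efficiency, statement 2 is symmetric in $S$ and $R$. Hence (10) also holds with the sides exchanged.

Now use $\{A_1,A_2,A_3,B,R\setminus B\}$, where $S=A_1\sqcup A_2\sqcup A_3$. Every odd $V$ has $\beta=1$, so the first sum in (9) vanishes by the exchanged form of (10). The second sum gives
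$$\frac23\sum_{U:\alpha=1}c_B(U)+\frac25\sum_{U:\alpha=3}c_B(U)=0.$$
The two unweighted sums also add to zero, so both vanish.

Consider the model $g_B=\sum_{U\text{ odd}}c_B(U)\chi_U$ on $S$. Its three-block interaction is $J(A_1,A_2,A_3)=8\sum_{\alpha=3}c_B(U)=0$. Since $g_B(S\setminus A)=-g_B(A)$, its function $h$ equals $g_B-g_B(\emptyset)$. This is modular by Corollary 3.3, so $c_B(U)=0$ whenever $|U|\ge3$.

Linear independence now gives $\hat v(U\cup V)=0$ for these $U$ and all nonempty even $V$. Equation (10) then gives the condition on singletons. The conditions with the sides exchanged follow by symmetry.

**Four blocks do not suffice.** Let $v=(\xi_1\xi_2\xi_3-\xi_1)\xi_4\xi_5$ and $S=\{1,2,3\}$. With at most four blocks, either $R$ is a single block or $S$ has at most two blocks. In both cases $\phi_P[S]=0$. With singletons, $\phi_P[S]=2(3/5-1/3)\ne0$. ∎

## Appendix C. Proof of Theorem 3.5 & Proposition 3.8

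### C.1 The method $\psi$ is well defined

If $a(N)=h(N)$, then $h-a$ changes sign under complementation. The first entry of its sorted list is therefore $\|h-a\|$. This entry has compact sublevel sets, and all entries are continuous in $a$. Minimizing them successively yields a lexicographic minimizer, which solves (4).

Suppose two different vectors are minimizers. The sum of the $j$ largest entries is convex for each $j$, so their midpoint has no larger partial sums. Its sum of squares is strictly smaller, so its list is different, and hence lexicographically smaller. This is a contradiction.

From now on, write
$$\eta(S)=h(S)-\sum_{i\in S}\psi_i(v).$$
Then $\|\eta\|=\delta$ and $\eta(\emptyset)=\eta(N)=0$.

### C.2 Proof of Theorem 3.5

**The constraint in (4) can be dropped.** Given any $a$, put $f=h-a$ and add $f(N)/n$ to every coordinate of $a$. The new vector satisfies the constraint. Since $f(N)=f(S)+f(N\setminus S)$, its error at $S$ is
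$$\Big(1-\frac{|S|}n\Big)f(S)-\frac{|S|}nf(N\setminus S),$$
which has absolute value at most $\|f\|$.

**(a)** For a standard method, partitions with at most two blocks give
$$\Big|\sum_{i\in S}\Phi_i(v)-h(S)\Big|\le\mathrm{Conf}_\Phi(v)\quad\text{for all }S\subseteq N.\tag{11}$$
Use $a=\Phi(v)$ in the unconstrained form of (4).

**(b)** On at most two variables, $h$ is modular with the Shapley values as coefficients. Thus $\psi$ is standard.

The function $h$ associated with $v^P$ is $h^P$. Summing $\psi(v)$ within blocks gives a candidate in (4) for $v^P$, so $\delta(v^P)\le\delta(v)$. Let $A$ be any union of blocks. Both $\sum_{i\in A}\psi_i(v)$ and $\sum_{S\in P,\,S\subseteq A}\psi_S(v^P)$ lie within $\delta(v)$ of $h(A)$, so they differ by at most $2\delta(v)$.

Taking $A$ to be one block bounds the conflict. Taking the union of the blocks with positive discrepancy, and then of those with negative discrepancy, gives the bound $4\delta(v)$. Finally, by (8),
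$$\phi_P(S)-\sum_{i\in S}\psi_i(v)=\mathbb E[\eta(A\cup S)-\eta(A)],$$
which has absolute value at most $2\delta(v)$.

**(c)** Equation (7) gives $J(A,B,C)/2=\eta(A)+\eta(B)+\eta(C)$, so $\tau\le6\delta$. It also shows that $h$ satisfies the Kalton–Roberts hypothesis with $\Delta=\tau/2$. The unconstrained form of (4) gives $\delta\le K\tau/2$.

**(d)** Let $n=m^2$ with $m\ge2$, and let $v=\mathrm{and}_N$. Then $h=1/2$ on nonempty proper subsets. The choice $a_i=1/n$ shows $\delta\le1/2$, and (c) shows $\delta>0$.

Take $m-1$ singletons and one block $S$ containing the rest. The grouped model is the AND of $m$ variables. An efficient, anonymous method therefore has conflict at least
$$\frac{n-m+1}n-\frac1m\ge1-\frac2m\ge\Big(2-\frac4m\Big)\delta.$$
Let $m\to\infty$. ∎

### C.3 Proof of Proposition 3.8

Efficiency holds by definition. Uniqueness gives anonymity, and hence symmetry. It also gives $\psi(cv+a)=c\psi(v)+a$, because the corresponding change of candidate multiplies each sorted list by $|c|$. The case $c=0$ is immediate.

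For the marginal bounds we may assume $n\ge2$. Each marginal contribution of $i$ in $h$ is an average of two marginal contributions in $v$. Suppose $\psi_i$ exceeds all of the latter. Then $\eta(S\cup\{i\})<\eta(S)$ whenever $i\notin S$, so every maximizer of $\eta$ omits $i$. Every maximizer is also nonempty, because $\eta(N\setminus\{i\})>0$.

Lower $\psi_i$ by $(n-1)\varepsilon$ and raise each other coordinate by $\varepsilon$. For small $\varepsilon>0$ this decreases $\max\eta$, a contradiction. Applying this to $-v$ gives the lower bound. The two bounds imply the dummy axiom. ∎

## Appendix D. Proof of Theorem 3.6

### D.1 Gradient estimates

Let $F$ be the multilinear extension of a model $f$ to $[0,1]^n$, and put $G_f(t)=\sum_i|\partial_iF(t\mathbf 1)|$. We use the formulas of Owen (1972):
$$\phi_i(f)=\int_0^1\partial_iF(t\mathbf 1)\,dt,\qquad \mathrm{Bz}_i(f)=\partial_iF(\tfrac12\mathbf 1).$$
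Let $X$ have independent Bernoulli($t$) coordinates. Conditioning on each $X_i$ gives, for every vector $u$,
$$\sum_iu_i\,\partial_iF(t\mathbf 1)=\frac{\mathbb E\big[f(X)\sum_iu_i(X_i-t)\big]}{t(1-t)}.\tag{12}$$
By Cauchy–Schwarz, its absolute value is at most $\|f\|\,\|u\|_2/\sqrt{t(1-t)}$.

**Lemma D.1.** *If $F$ has degree at most $k$, then $G_f(t)\le\min\{k,\sqrt n\}\,\|f\|/\sqrt{t(1-t)}$.*

*Proof.* Choose $u_i\in\{\pm1\}$ to be the sign of $\partial_iF(t\mathbf 1)$. The bound with $\sqrt n$ follows from (12).

For the other bound, write $t=(1+\cos\theta)/2$ and substitute $x_i=(1+\cos(\theta+u_is))/2$ into $F$. The result is a trigonometric polynomial in $s$ of degree at most $k$, bounded by $\|f\|$. Its derivative at $0$ has absolute value $\sqrt{t(1-t)}\,G_f(t)$. Bernstein's inequality bounds this by $k\|f\|$. ∎

We also use a consequence of the mean central limit theorem (Goldstein, 2010). If $Y_i$ are independent and centered, with $|Y_i|\le1$ and total variance $s^2$, then
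$$\mathbb E\Big|\sum_iY_i\Big|=\sqrt{2/\pi}\,s+O(1),\tag{13}$$
with an absolute implied constant.

### D.2 Upper bounds

Both $\phi$ and $\phi^{\rm ls}$ are linear, are unchanged when $v$ is replaced by $h$, and return $a$ on a modular model $a$. Each of their discrepancies on $v$ therefore equals the corresponding discrepancy on $\eta$.

Marginal contributions in $\eta^P$ are at most $2\delta$ in absolute value. Hence $|\phi_S(\eta^P)|\le2\delta$ and $|\phi^{\rm ls}_S(\eta^P)|\le4\delta$. It remains to bound the sums over $S$.

Put $u_i=\mathbf 1[i\in S]-|S|/n$, so that $|u_i|\le1$ and $\|u\|_2^2=|S|(n-|S|)/n\le n/4$. Since $\eta(N)=\eta(\emptyset)$, the Shapley values of $\eta$ sum to zero, and
$$\sum_{i\in S}\phi_i(\eta)=\sum_iu_i\phi_i(\eta),\qquad \sum_{i\in S}\phi^{\rm ls}_i(\eta)=\sum_iu_i\mathrm{Bz}_i(\eta).\tag{14}$$
A partial sum of a zero-sum vector is at most half its $\ell_1$ norm. Therefore
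$$\mathrm{Conf}_\phi(v)\le2\delta+\frac12\int_0^1G_\eta(t)\,dt,\qquad \mathrm{Conf}_{\phi^{\rm ls}}(v)\le4\delta+G_\eta(\tfrac12).\tag{15}$$

If the interactions have order at most $k$, then $\eta$ has degree at most $k$ by (6). Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, Lemma D.1 and (15) give the first alternative in (5). Equations (12) and (14) give the second.

For the asymptotic constants, assume $\delta>0$. Equations (12) and (13) give
$$\frac{G_\eta(t)}{\delta\sqrt n}\le\min\left\{\frac1{\sqrt{t(1-t)}},\ \frac{\sqrt{2/\pi}}{\sqrt{t(1-t)}}+\frac{O(1)}{t(1-t)\sqrt n}\right\}.$$
The right side does not depend on the model, and its integral tends to $\sqrt{2\pi}$ by dominated convergence. By (15), the amplification of $\phi$ is at most $(1+o(1))\sqrt{\pi n/2}$.

At $t=1/2$, equations (12)–(14) give $|\sum_{i\in S}\phi_i^{\rm ls}(\eta)|\le(\sqrt{2n/\pi}+O(1))\delta$. This proves the upper bound for $\phi^{\rm ls}$.

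### D.3 Lower bounds

Call $f$ a *test model* if $\|f\|\le1$ and $f(\emptyset)=f(N)=0$. Its function $h$ satisfies $\|h\|\le1$ and $h(N)=0$, so $\delta(f)\le1$. Let a standard method $\Phi$ have finite amplification $\rho$ on a class containing $f$. By (11),
$$\Big|\sum_{i\in S}\Phi_i(f)\Big|\le1+\rho\quad\text{for all }S.\tag{16}$$
Also by (11), $\Phi$ returns $a$ on any model in the class that is a constant plus a modular function $a$, since such a model has $\delta=0$.

**The Shapley value.** Take disjoint sets $U,V$ of size $\lfloor n/2\rfloor$ and the test model $f(x)=\operatorname{sgn}(x(U)-x(V))$, where $\operatorname{sgn}0=0$. By (16), (12), (13) and Fatou's lemma,
$$2(1+\rho)\ge\sum_{i\in U}\phi_i(f)-\sum_{i\in V}\phi_i(f)=\int_0^1\frac{\mathbb E|X(U)-X(V)|}{t(1-t)}\,dt\ge(1-o(1))\sqrt{2\pi n}.$$

**Additive methods.** For $\sigma\in\{\pm1\}^n$, let $f_\sigma=\operatorname{sgn}(\sum_i\sigma_i\xi_i)$, with its values at $\emptyset$ and $N$ reset to zero. Let $\omega$ equal $1$ at $N$, $-1$ at $\emptyset$, and zero elsewhere. For uniform $\sigma$, put $c=\frac1n\mathbb E|\sum_i\sigma_i|\sim\sqrt{2/(\pi n)}$. Substituting $\sigma_j\mapsto\sigma_j\xi_j$ shows that
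$$\sum_\sigma\sigma_if_\sigma=2^nc\,(\xi_i-\omega),$$
where $2^nc$ is an integer.

We have $\Phi_i(\xi_i)=2$. The choice $a_i=2/n$ shows $\delta(\omega)\le1$, so (11) gives $\sum_i\Phi_i(\omega)\le2+\rho$. Additivity and (16) now yield
$$2(1+\rho)\ge\mathbb E_\sigma\sum_i\sigma_i\Phi_i(f_\sigma)\ge c\,(2n-2-\rho).$$
Hence $\rho\ge(1-o(1))\sqrt{2n/\pi}$. ∎

## Appendix E. Proof of Theorem 3.7

Note that $L\ge1$, $\mu\le\lambda$ and $\lambda\ge\ln2$.

### E.1 Upper bounds

**Lemma E.1.** *Let $f$ be a linear combination of $Q$ AND or OR functions, of orders $w_1,\dots,w_Q$. Put*
$$W(\varepsilon)=\sum_{j=1}^Q\frac{w_j\varepsilon}4\Big(1-\frac\varepsilon4\Big)^{w_j-1}.$$
*For $0<t<1$ and $\varepsilon=\min\{t,1-t\}$,*
$$G_f(t)\le\frac{9\|f\|\ln(1+W(\varepsilon))}{\varepsilon}.$$
*Moreover, $W(\varepsilon)\le Q$ and $\int_0^{1/2}W(\varepsilon)\,d\varepsilon/\varepsilon\le Q$.*

*Proof.* Choose independent $y_i$ equal to $1/2$, $1$ and $0$ with probabilities $\varepsilon$, $t-\varepsilon/2$ and $1-t-\varepsilon/2$. Call $i$ *free* if $y_i=1/2$. We have $\mathbb Ey_i=t$, and $\partial_iF$ is multilinear and independent of $y_i$. Hence
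$$\varepsilon\,\partial_iF(t\mathbf 1)=\mathbb E\big[\mathbf 1[i\text{ free}]\,\partial_iF(y)\big].$$

Say that an AND term is *killed* if one of its variables is set to $0$, and an OR term is killed if one is set to $1$. Let $\nu_j=0$ if term $j$ is killed. Otherwise, let $\nu_j$ be its number of free variables. After the nonfree variables are fixed, $f$ has degree at most $\nu=\max_j\nu_j$. Applying Lemma D.1 to this restricted model at $1/2$ gives
$$\varepsilon G_f(t)\le\mathbb E\sum_{i\text{ free}}|\partial_iF(y)|\le2\|f\|\,\mathbb E\nu.$$

Each variable of term $j$ kills it with a probability $\kappa\ge\varepsilon/2$. By the mean value theorem,
$$\mathbb E\big[(5/4)^{\nu_j}-1\big]=(1-\kappa+\varepsilon/4)^{w_j}-(1-\kappa)^{w_j}\le\frac{w_j\varepsilon}4\Big(1-\frac\varepsilon4\Big)^{w_j-1}.$$
Thus $\mathbb E(5/4)^\nu\le1+W(\varepsilon)$. Jensen's inequality and $2/\ln(5/4)<9$ prove the gradient bound.

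Each summand of $W$ is a binomial probability, so it is at most 1. Its integral against $d\varepsilon/\varepsilon$ over $(0,1/2)$ is $1-(7/8)^{w_j}$. ∎

Let $v\in\mathcal M(n,k,q)$. By (6), $\eta$ is a modular function $\ell$ plus at most $2q$ AND or OR terms. Process these terms in turn. Whenever one is still nonconstant, fix one of its remaining variables so as to kill it. This fixes a set $H$ of at most $2q$ variables.

On the resulting subcube, $\eta$ is a constant plus $\ell'=\sum_{i\notin H}\ell_ix_i$. Hence $\sum_{i\notin H}|\ell_i|\le2\delta$. The model $f=\eta-\ell'$ therefore has at most $4q$ terms and degree at most $k$, and it satisfies
$$\|f\|\le3\delta,\qquad G_\eta\le G_f+2\delta.$$

**The least-squares method.** Lemmas D.1 and E.1 give $G_f(1/2)\le3\delta\min\{2D,18\ln(1+4q)\}=O(\lambda)\delta$. Apply (15).

**The Shapley value.** If $\lambda=D$, then $L\mu=D$ and (5) suffices. Otherwise $\lambda=\ln(1+q)$ and $\mu=\ln(1+q/L)$. Bernoulli's inequality then gives $\lambda\le L\mu$.

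Put $\varepsilon_0=e^{-2L}/2$. For $\varepsilon<\varepsilon_0$, use Lemma D.1. On $[\varepsilon_0,1/2]$, use Lemma E.1 and Jensen's inequality for the measure $d\varepsilon/\varepsilon$, whose total mass is $2L$. Counting both halves of $[0,1]$,
$$\int_0^1G_f(t)\,dt\le\|f\|\Big[4De^{-L}+36L\ln\Big(1+\frac{2q}L\Big)\Big].$$
Since $De^{-L}=\lambda/e$, this is $O(L\mu)\delta$. Apply (15).

### E.2 A sparse polynomial with a large linear part

**Lemma E.2.** *Let $d$ be a positive odd integer and $r=d^2$. There is a multilinear polynomial $g(z_1,\dots,z_r)$ of degree at most $d$, with at most $81^d$ monomials, such that $g(0)=0$ and $|g|\le1$ on $[-1,1]^r$. Its linear coefficients $b_j$ satisfy $b:=\sum_jb_j\ge d/4$.*

*Proof.* Up to sign, $p(y)=\sin(d\arcsin y)$ is the Chebyshev polynomial $T_d$. The recurrence $T_{j+1}=2yT_j-T_{j-1}$ shows that the absolute values of its coefficients sum to at most $3^d$. For $y=\sin\theta\ne0$, the bound $|\sin j\theta|\le j|\sin\theta|$ gives
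$$\frac{p(y)}y=d-4\sum_{j=1}^{(d-1)/2}\sin^2(j\theta)\ge d-\frac{d^3y^2}6.$$

On $\{\pm1\}^r$, let $Y=\frac1r\sum_jz_j$, and let $g_0$ be the multilinear form of $p(Y)$. It is an odd function, is bounded by 1, and has degree at most $d$. The sum of absolute coefficients is submultiplicative and equals 1 for $Y$, so it is at most $3^d$ for $g_0$. For uniform $z$, we have $\mathbb EY^2=1/r$ and $\mathbb EY^4\le3/r^2$. The linear coefficients of $g_0$ therefore sum to
$$r\,\mathbb E[Yp(Y)]\ge d-\frac{d^3}{2r}=\frac d2.$$

Write $g_0=g_1+g_2$, where $g_1$ is the linear part. Let $M\le3^d$ be the sum of the absolute coefficients of $g_2$. If $M=0$, put $\tilde g_2=0$. Otherwise, independently sample $s=2\cdot9^d(r+1)$ signed monomials of $g_2$, with probabilities proportional to their absolute coefficients. Let $\tilde g_2$ be $M$ times their average.

At each point of $\{\pm1\}^r$, Hoeffding's inequality gives
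$$\Pr\big(|\tilde g_2-g_2|>1\big)\le2e^{-s/(2M^2)}<2^{-r}.$$
So some sample has error at most 1 at all $2^r$ points. For that sample, put $g=(g_1+\tilde g_2)/2$. It is bounded by 1 on the vertices, and hence on $[-1,1]^r$. Its linear coefficients sum to at least $d/4$. Since $r+1\le3^d$, it has at most $r+s\le3\cdot27^d\le81^d$ monomials. ∎

### E.3 Lower bounds

The class contains $\mathrm{and}_{\{1,2,3\}}$, which has $\delta>0$. Every standard method therefore has amplification $\rho\ge1$, by Theorem 3.5(a). We may assume $\rho$ is finite.

**Additive methods.** If $\lambda<7$, the bound $\rho\ge1$ suffices. Otherwise let $d$ be the largest odd integer at most $\lambda/7$, so that $d\ge\lambda/21$. Then $2d^2\le n$, $d\le k$ and $e^{6d}\le e^{\lambda-1}\le q$.

Take $g$ from Lemma E.2 and put $z_j=x_{2j-1}-x_{2j}$. For $\sigma\in\{\pm1\}^r$, define
$$f_\sigma=g(\sigma_1z_1,\dots,\sigma_rz_r).$$
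This is a test model with at most $2^d81^d\le e^{6d}$ AND terms, each of order at most $d$. Hence it lies in the class.

By multilinearity, $\sum_\sigma\sigma_jf_\sigma=2^rb_jz_j$. This model is modular, so $\Phi$ returns its coefficients. Additivity and (16) give
$$2(1+\rho)\ge\mathbb E_\sigma\sum_j\sigma_j\big[\Phi_{2j-1}(f_\sigma)-\Phi_{2j}(f_\sigma)\big]=2b\ge d/2.$$
Since $\rho\ge1$, we obtain $\rho\ge d/8=\Omega(\lambda)$.

**The Shapley value.** Suppose that a positive odd integer $d$ and a positive integer $m$ satisfy
$$2^{m+1}d\le D,\qquad me^{6d}\le q.\tag{17}$$
Choose nested sets $Z_0\subset\dots\subset Z_m$ with $|Z_j|=2^j$. Outside $Z_m$, choose pairwise disjoint sets $U_{jl},V_{jl}$ of size $2^j$, for $0\le j<m$ and $1\le l\le r=d^2$. This uses at most $3\cdot2^md^2\le D^2\le n$ variables. Define
$$f=\sum_{j=0}^{m-1}\big(\mathrm{and}_{Z_j}-\mathrm{and}_{Z_{j+1}}\big)\;g\big((\mathrm{and}_{U_{jl}}-\mathrm{and}_{V_{jl}})_{l=1}^r\big).$$

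The first factors are indicators of disjoint events, and $g(0)=0$. Thus $f$ is a test model. It expands into at most $2m\cdot2^d81^d\le me^{6d}$ AND terms, each of order at most $2^{m+1}d$. By (17), it lies in the class.

Within each summand, the first factor and the arguments of $g$ use disjoint variables. The same formula therefore gives the multilinear extension $F$. At $t\mathbf 1$, every argument of $g$ is zero, so only the linear part of $g$ contributes to the gradient. For $S=\bigcup_{j,l}U_{jl}$,
$$\sum_{i\in S}\phi_i(f)=b\sum_{j=0}^{m-1}\int_0^1\big(t^{2^j}-t^{2^{j+1}}\big)\,2^jt^{2^j-1}\,dt=\frac{mb}6\ge\frac{md}{24}.$$
By (16) and $\rho\ge1$, we get $\rho\ge md/48$. It remains to choose $m$ and $d$.

*Case $\mu\ge7$.* Take $m=\lfloor L\rfloor$, and let $d$ be the largest odd integer at most $\mu/7$. Then $2^{m+1}d\le2e^L\lambda/7=2eD/7<D$. Also $q/L\ge e^7-1$, so
$$me^{6d}\le Le^{\mu-1}\le(L+q)/e\le q.$$
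Thus (17) holds, and $md\ge L\mu/42$.

*Case $\mu<7$.* Here $L\mu\le7\min\{L,q\}$, since $L\ln(1+q/L)\le q$. Take $d=1$ and $m=\lfloor e^{-6}\min\{L,q\}\rfloor$. If $m=0$, then $L\mu<7e^6$ and $\rho\ge1$ suffices. Otherwise $me^6\le q$. Also $L\ge e^6m$, which gives $D=\lambda e^{L-1}\ge2^{m+1}$. Thus (17) holds, and $m\ge L\mu/(14e^6)$.

In both cases $\rho=\Omega(L\mu)$. ∎
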